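# Computing Marginal and Conditional Divergences between Decomposable Models of Bounded Treewidth in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal and conditional divergences show where two high-dimensional distributions differ. Lee, Webb, Schmidt and Piatkowski compute them between decomposable models, for the whole alpha-beta family, in time exponential in the treewidth of a graph obtained by merging cliques. That treewidth can be linear in the number of variables even when both models are trees. We remove this dependence. If the union of the two original graphs has bounded treewidth and the variables have bounded domains, then every marginal and conditional alpha-beta divergence can be computed to relative error $2^{-b}$, deterministically, in time polynomial in $b$ and the input length. The same holds for the Jensen-Shannon divergence, which their method does not cover. For binary variables and treewidth $\omega$, the polynomial has degree $O(2^\omega)$. Under the Satisfiability Hypothesis this cannot be lowered to $O(2^{(1-\varepsilon)\omega})$, except for marginal divergences with positive integer parameters. For the Kullback-Leibler divergence and the Hellinger distance, the lower bound holds even for constant-factor approximation.

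## I. Introduction

Comparing two distributions on selected variables is a basic way to explain how they differ. Lee, Webb, Schmidt and Piatkowski [1] use such comparisons to locate changes in image data and errors in quantum processors. Their main result is an algorithm for any marginal or conditional $\alpha\beta$-divergence between two decomposable models (DMs).

That algorithm first sums out the unwanted variables, which can destroy the structure that made the models tractable. Consider two hidden Markov models, each with two hidden states and $n$ binary outputs. Both are trees. Summing out the hidden chain joins all the outputs into one clique, and the algorithm takes time $2^{\Theta(n)}$.

The goal of this work is to make the running time polynomial whenever the *original* graphs fit into one tree decomposition of bounded width, whichever variables are selected. Let $N$ be the input length, $K$ the largest number of assignments to a bag of that decomposition, and $h$ the largest number of assignments to the summed-out variables of a separator. Our main result (Theorems 2 and 3) computes any marginal or conditional $\alpha\beta$-divergence, or Jensen-Shannon divergence, to relative error $2^{-b}$ in time

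$$K^{O(1)}\,(N+b)^{O(h)}.$$

In the example above $h=2$, so the time is polynomial. The dependence on the error is polylogarithmic, and no assumption is made on mixing or on the size of the table entries. We then determine for which $(\alpha,\beta)$ the exponent must grow with $h$ (Theorem 4), and show that for the common divergences it must do so even for rough approximation (Theorem 5).

To this end, we run belief propagation on all assignments of the selected variables at once. This produces exponentially many message vectors, but they lie in a space of dimension $O(h)$. We replace them by a small weighted subset with the same local moments. Each divergence term is a squared polynomial times a positive analytic function, and this makes the resulting error both relative and exponentially small.

## II. Related Work

Lee, Piatkowski, Petitjean and Webb [2] compute joint $\alpha\beta$-divergences between DMs, and [1] extends their method to marginals and conditionals. We know of no later improvement of the bounds in [1]. Vergari et al. [3] compute many divergences between probabilistic circuits. Their algorithms for logarithms and real powers need determinism, which marginalization destroys, and they prove hardness results without it. Feng and Fu [4] give randomized approximation schemes for several $f$-divergences between the joint distributions of Ising models, under a lower bound on conditional marginals.

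More is known about total variation distance. Computing it exactly is #P-hard even for product distributions [5]. Relative approximation schemes exist for products and Markov chains [6], for mixtures with a constant number of components [7], [8], and for latent-tree Ising models [8]. Bhattacharyya, Cormode, Fu and Meel [9] give a randomized scheme for structured circuits whose cost is polynomial in the circuit width. All these running times are polynomial in $1/\varepsilon$, rather than in $\log(1/\varepsilon)$.

The plan of propagating a compressed set of likelihood vectors, and bounding the error one node at a time, comes from [6], [8], [9]. Our compression step is local recombination, introduced by Litterer and Lyons [10] and used in filtering by Lee and Lyons [11]. The new part of the algorithm is the proof that recombination on a multiplicative grid preserves these divergences with exponentially small relative error, uniformly over the rest of the model and with polynomial bit complexity.

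## III. Background and Notation

Let $X$ be a set of $n$ variables with finite domains. For $S\subseteq X$, let $\mathcal X_S$ be the set of assignments to $S$, with $|\mathcal X_\emptyset|=1$.

### A. Statistical Divergences

**Definition 1 (Summands).** For $p,q>0$ and $\alpha,\beta,\alpha+\beta\ne0$, the $\alpha\beta$-summand [12] is

$$d^{(\alpha,\beta)}(p,q)=-\frac1{\alpha\beta}\Big(p^\alpha q^\beta-\frac{\alpha\,p^{\alpha+\beta}}{\alpha+\beta}-\frac{\beta\,q^{\alpha+\beta}}{\alpha+\beta}\Big).$$

It extends to all real $(\alpha,\beta)$ by continuity, with closed forms in powers and logarithms [1, Def. 2]. The Jensen-Shannon (JS) summand is

$$d_{JS}(p,q)=\tfrac p2\log p+\tfrac q2\log q-\tfrac{p+q}2\log\tfrac{p+q}2 .$$

Up to constant factors, the parameters $(1,0)$, $(\frac12,\frac12)$, $(1,-1)$ and $(2,-1)$ give the Kullback-Leibler (KL), squared Hellinger, Itakura-Saito and $\chi^2$ divergences. Throughout, $d$ is either $d_{JS}$ or $d^{(\alpha,\beta)}$ with $\alpha,\beta$ fixed rationals. Implied constants may depend on $d$.

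**Definition 2 (Marginal and conditional divergence [1]).** For disjoint $Y,Z\subseteq X$,

$$D(P_Z\|Q_Z)=\sum_z d\big(P_Z(z),Q_Z(z)\big),$$

$$D(P_{Y|Z}\|Q_{Y|Z})=\sum_{z}P_Z(z)\sum_y d\big(P(y\mid z),Q(y\mid z)\big).$$

Put $W=Z$ in the marginal case and $W=Y\cup Z$ in the conditional case. As in [1], the distributions being compared must be positive, so we assume $P_W,Q_W>0$.

### B. Graphical Models

A DM is a distribution written as a product of conditional probability tables, one for each maximal clique of a chordal graph. A product of nonnegative tables on the cliques of a chordal graph can be normalized and put in this form by belief propagation [13].

A *tree decomposition* for a set of tables is a rooted tree whose nodes $t$ carry bags of variables $B_t$. The scope of each table lies in some bag, and the bags containing any one variable form a subtree. We require each node to have at most two children, which can be arranged by duplicating bags. The separator $S_t$ is the intersection of $B_t$ with its parent's bag, and is empty at the root.

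Our input consists of two DMs $P,Q$ with rational tables, the sets $Y,Z$, and a tree decomposition for the tables of both models. This is the structure that [2] uses for the *joint* divergence. If the union of the two graphs has bounded treewidth, a decomposition of bounded width can be found in linear time [14]. Let $N$ be the bit length of the input, and put

$$\omega=\max_t|B_t|-1,\qquad K=\max_t|\mathcal X_{B_t}|,\qquad h=\max_t|\mathcal X_{S_t\setminus Z}|.$$

For binary variables, $h\le K=2^{\omega+1}$.

### C. Model of Computation

To compute $D$ *to $b$ bits* is to output a rational $\hat D$ with $|\hat D-D|\le2^{-b}D$. In particular, this decides whether $D=0$. We count bit operations.

The exact formulas of [1] contain logarithms and real powers, so on a digital computer they too yield a chosen number of bits. Proposition 1 shows that even when $D$ is rational, the exact fraction can be too long to write down.

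## IV. Previous Work: Eliminating Variables First

The method of [1] merges the cliques of each model that are linked by variables outside $Z$. Let $\mathcal H$ be a chordal graph containing the merged cliques of both models, and let $\omega(\mathcal H)$ be its treewidth. Each of $P_W,Q_W,P_Z,Q_Z$ is then a product of tables on cliques of $\mathcal H$. For binary variables, the conditional divergence takes

$$O\big(n^2\,2^{\omega(\mathcal H)+1}\big)\tag{1}$$

arithmetic operations [1, Thms. 3 and 4]. The marginal divergence is likewise exponential in the size of the largest merged clique [1, Thm. 2].

If the variables outside $Z$ are connected and every clique contains one of them, then all cliques merge and $\omega(\mathcal H)=n-1$. This happens for hidden Markov models, latent trees and mixtures of product distributions. We therefore keep the summed-out variables in the decomposition.

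## V. Recombined Belief Propagation

We first solve a more abstract problem: summing a nonlinear function of a few sum-products.

### A. Recombination

**Definition 3 (Regular function).** A function $F$ on $(0,\infty)^k$ is *$C$-regular* if $F=\Pi\cdot G$, where:

1. $\Pi$ is a nonnegative polynomial of degree at most 4.
2. $G$ is positive. For every $p\in(0,\infty)^k$, it extends holomorphically to a neighbourhood of the polydisc $\{\zeta\in\mathbb C^k:|\zeta_i-p_i|\le p_i/5\}$, and $|G(\zeta)|\le C\,G(p)$ on that polydisc.

**Definition 4 (Cells and recombination).** Two vectors in $[0,\infty)^m$ lie in the same *cell* if, in each coordinate, they are both zero or both lie in the same interval $[1.1^a,1.1^{a+1})$, $a\in\mathbb Z$. Let $\nu$ be a finitely supported nonnegative measure on $[0,\infty)^m$. An *$r$-recombination* of $\nu$ is a nonnegative measure $\nu'$ supported within $\operatorname{supp}\nu$ such that, on each cell, $\nu$ and $\nu'$ give the same integral to every polynomial of degree at most $r+4$.

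**Lemma 1.** Given $\nu$ with rational atoms and weights, an $r$-recombination with at most $(r+5)^m$ atoms per cell can be computed in time polynomial in the length of $\nu$ and in $(r+5)^m$.

*Proof.* Fix a cell. Let $V$ have one row for each monomial of degree at most $r+4$ and one column for each atom in the cell, with the values of the monomials as entries. Let $y$ be the vector of weights. A vertex of the nonempty polytope $\{y'\ge0:Vy'=Vy\}$ can be found in polynomial time [15]. Its support indexes linearly independent columns of $V$, so it has size at most $(r+5)^m$. ∎

The next lemma is the main estimate. The matrix $A$ will stand for the rest of the model, and the bound does not depend on it.

**Lemma 2.** Let $\nu'$ be an $r$-recombination of $\nu$, let $F$ be $C$-regular, and suppose $\epsilon:=C^22^{-r}\le\frac12$. Let $A$ be a nonnegative $k\times m$ matrix such that $Ax\in(0,\infty)^k$ for all $x\in\operatorname{supp}\nu$. Then

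$$e^{-4\epsilon}\int F(Ax)\,d\nu\ \le\ \int F(Ax)\,d\nu'\ \le\ e^{4\epsilon}\int F(Ax)\,d\nu .$$

*Proof.* Since $F\ge0$, it suffices to treat one cell. Fix an atom $x^0$ of $\nu$ in that cell and put $p=Ax^0$. Any atom $x$ in the cell satisfies $|x-x^0|\le\min(x,x^0)/10$ coordinatewise. As $A$ is nonnegative,

$$|Ax-p|\le\min(Ax,p)/10\quad\text{coordinatewise}.\tag{2}$$

Let $G_j$ be the homogeneous part of degree $j$ in the Taylor series of $G$ at $p$. By (2), the function $\lambda\mapsto G(p+\lambda(Ax-p))$ is holomorphic on $|\lambda|\le2$ and bounded there by $C\,G(p)$. Cauchy's inequality gives $|G_j(Ax-p)|\le C\,G(p)2^{-j}$. So the polynomial $T(x)=\sum_{j\le r}G_j(Ax-p)$ satisfies

$$|G(Ax)-T(x)|\le C\,G(p)\,2^{-r}.$$

By (2) again, $p$ lies in the polydisc centred at $Ax$, so $G(p)\le C\,G(Ax)$. Multiplying by $\Pi(Ax)\ge0$ gives

$$|F(Ax)-\Pi(Ax)T(x)|\le\epsilon\,F(Ax).$$

The polynomial $\Pi(Ax)T(x)$ has degree at most $r+4$, so its integrals over the cell under $\nu$ and $\nu'$ agree. Both measures are nonnegative. Hence each of the two integrals of $F(Ax)$ is at most $(1+\epsilon)/(1-\epsilon)\le e^{4\epsilon}$ times the other. ∎

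### B. Propagating Sets of Messages

**Definition 5 (Sum-product system).** A *system* consists of pairwise disjoint sets of variables $W,U_1,\dots,U_k$ with $k\le4$, and strictly positive functions

$$f_i(w)=\sum_{u\in\mathcal X_{U_i}}\ \prod_{\phi\in\Phi_i}\phi(w,u),\qquad w\in\mathcal X_W .$$

Each $\Phi_i$ is a set of nonnegative rational tables with scopes in $W\cup U_i$. A tree decomposition for all the tables is given. Write $f=(f_1,\dots,f_k)$, define $N$ and $K$ as before, and put $m=\max_t\sum_i|\mathcal X_{S_t\cap U_i}|$.

Assign each table to one node whose bag contains its scope. Let $I_t$ be the set of variables that occur in the subtree of $t$ but not in $S_t$.

For $\sigma\in\mathcal X_{S_t\cap W}$ and $\tau\in\mathcal X_{I_t\cap W}$, define the *message* $x_t(\sigma,\tau)$ as follows. It has one coordinate $(i,u)$ for each $i\le k$ and $u\in\mathcal X_{S_t\cap U_i}$. That coordinate is the product of the tables of $\Phi_i$ assigned to the subtree of $t$, evaluated at $\sigma,\tau,u$ and summed over $\mathcal X_{I_t\cap U_i}$. Messages have at most $m$ coordinates, and the message at the root is $f(w)$.

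The set $I_t$ is the disjoint union of $B_t\setminus S_t$ and the sets $I_c$ of the children $c$ of $t$. Let $\xi\in\mathcal X_{B_t\cap W}$ be the assignment induced by $(\sigma,\tau)$, and let $\phi_{t,i}$ be the product of the tables of $\Phi_i$ assigned to $t$. Then

$$x_t(i,u)=\sum_{\substack{u'\in\mathcal X_{B_t\cap U_i}\\ u'\text{ extends }u}}\phi_{t,i}(\xi,u')\prod_{c}x_c\big(i,u'|_{S_c}\big).$$

Write this as $x_t=\Lambda_{t,\xi}((x_c)_c)$. The map $\Lambda_{t,\xi}$ is linear in each child's message, with nonnegative coefficients.

Let $\mu_{t,\sigma}$ be the measure that puts unit mass on $x_t(\sigma,\tau)$ for each $\tau$. Writing $\#$ for the image of a measure under a map, we have

$$\mu_{t,\sigma}=\sum_{\xi\text{ extends }\sigma}(\Lambda_{t,\xi})_\#\Big(\bigotimes_c\mu_{c,\,\xi|_{S_c}}\Big).\tag{3}$$

At a leaf, the empty product is a unit mass.

**Algorithm.** Put $r=b+4+\lceil\log_2(C^2N)\rceil$. Visit the nodes with children before parents. At node $t$, for each $\sigma$:

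1. Evaluate (3) with the measures stored at the children, obtaining $\nu_{t,\sigma}$.
2. Store the $r$-recombination $\nu'_{t,\sigma}$ given by Lemma 1.

Output the measure $\hat\nu$ stored at the root.

**Theorem 1.** Fix $C$. The measure $\hat\nu$ is supported on vectors of the form $f(w)$, and every $C$-regular $F$ satisfies

$$\Big|\int F\,d\hat\nu-\sum_wF(f(w))\Big|\le2^{-b-1}\sum_wF(f(w)).$$

If the messages at each node occupy at most $\Gamma$ cells, the running time is $(NK\Gamma)^{O(1)}(b+\log N)^{O(m)}$. It is always at most $K^{O(1)}(N+b)^{O(m)}$.

*Proof.* Recombination creates no new atoms. By induction, every atom that appears at $(t,\sigma)$ is a message $x_t(\sigma,\tau)$. This remains true if recombination is skipped at some nodes.

*Error.* Let $\Sigma_j$ be the integral of $F$ at the root when recombination is applied only at the first $j$ nodes visited. Then $\Sigma_0=\sum_wF(f(w))$, and the last $\Sigma_j$ is $\int F\,d\hat\nu$.

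Let $t$ be the $j$-th node. In the runs defining $\Sigma_{j-1}$ and $\Sigma_j$, no recombination occurs at a proper ancestor of $t$. The two runs also store the same measures at all nodes off the path from $t$ to the root. Expand (3) along this path, fixing the assignments $\xi$ on it and one atom from each sibling. By linearity in each argument, the root message is then $Ax$, where $x$ is the message at $t$ and $A$ is a nonnegative matrix. Therefore

$$\Sigma_{j-1}=\sum_{\sigma,A}c_{\sigma,A}\int F(Ax)\,d\nu_{t,\sigma},\qquad \Sigma_j=\sum_{\sigma,A}c_{\sigma,A}\int F(Ax)\,d\nu'_{t,\sigma},$$

with the same finitely many positive coefficients $c_{\sigma,A}$. Each vector $Ax$ that occurs is some $f(w)$, so it is positive.

By Lemma 2, $\Sigma_j$ is within a factor $e^{4\epsilon}$ of $\Sigma_{j-1}$. There are at most $N$ nodes and $4\epsilon N\le2^{-b-2}$. The error bound follows.

*Number of atoms.* Let $\Delta\le2^N$ be the product of the denominators of all table entries. A message coordinate is a sum of at most $2^{O(N)}$ products of entries from distinct tables. So it is a multiple of $1/\Delta$ and is at most $2^{O(N)}$. Hence we may always take $\Gamma=O(N)^m$. Each stored measure has at most $M=\Gamma(r+5)^m$ atoms, and each $\nu_{t,\sigma}$ has at most $KM^2$.

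*Size of the weights.* In Lemma 1, use monomials in the integer vector $\Delta x$. The new weights in a cell then solve a nonsingular integer system of order at most $M$, whose entries have $O(Nr)$ bits. Its right-hand side is an integer combination of the old weights. By Cramer's rule, recombining one cell multiplies a common denominator of the weights by a determinant with $(NM)^{O(1)}$ bits.

Evaluating (3) multiplies the common denominators of the children, whose subtrees are disjoint. So a common denominator at $t$ is a product of at most $NK\Gamma$ such determinants, one for each node, assignment $\sigma$ and cell in its subtree. Recombination preserves total mass, so each weight is at most $|\mathcal X_W|\le2^{O(N)}$.

All stored numbers therefore have $(NKM)^{O(1)}$ bits, and the running time is $(NKM)^{O(1)}$. ∎

## VI. Marginal Divergence

To apply Theorem 1, we show that the summands are regular. One integral formula covers the whole $\alpha\beta$-family.

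**Lemma 3.** We have $d(p,q)=(p-q)^2g(p,q)$, where $g$ is positive for $p,q>0$ and holomorphic for $\operatorname{Re}p,\operatorname{Re}q>0$. There is a constant $C_0$ such that

$$|g(p',q')|\le C_0\,g(p,q)$$

whenever $p,q>0$ and the complex numbers $p',q'$ satisfy $|p'-p|\le p/2$ and $|q'-q|\le q/2$.

*Proof.* Direct integration for $\alpha,\beta,\alpha+\beta\ne0$, and continuity for the other parameters, give

$$d^{(\alpha,\beta)}(p,q)=\int_q^ps^{\alpha-1}\int_q^sy^{\beta-1}\,dy\,ds .\tag{4}$$

Put $s_u=up+(1-u)q$. Substituting $s=s_u$ and $y=s_v$ in (4) gives the first formula below. The second is Taylor's formula with integral remainder for $x\log x$ around $(p+q)/2$.

$$g^{(\alpha,\beta)}(p,q)=\int_0^1\!\!\int_0^u s_u^{\alpha-1}s_v^{\beta-1}\,dv\,du,\qquad g_{JS}(p,q)=\frac12\int_0^1\frac{\min(u,1-u)}{s_u}\,du .\tag{5}$$

With principal powers, both are holomorphic in the stated region.

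Let $s'_u=up'+(1-u)q'$. Then $|s'_u-s_u|\le s_u/2$, so $|(s'_u)^a|\le2^{|a|}s_u^a$ for every real $a$. We may take $C_0=2^{|\alpha-1|+|\beta-1|}$, or $C_0=2$ for JS. ∎

**Theorem 2.** The marginal divergence $D(P_Z\|Q_Z)$ can be computed to $b$ bits, deterministically, in time $K^{O(1)}(N+b)^{O(h)}$.

*Proof.* Take $W=Z$, and let $U_1,U_2$ be two copies of $X\setminus Z$. Let $\Phi_1$ be the tables of $P$ written on $Z\cup U_1$, and $\Phi_2$ those of $Q$ written on $Z\cup U_2$. In each bag, replace every variable outside $Z$ by its two copies. This is a system with $f=(P_Z,Q_Z)$, at most $K^2$ assignments per bag, and $m\le2h$. By Lemma 3, $d$ is $C_0$-regular, so Theorem 1 applies.

It remains to evaluate $d$ at each atom $(p,q)$ of $\hat\nu$ with relative error $2^{-b-2}$. The numbers $p,q\le1$ are positive multiples of $1/\Delta\ge2^{-O(N)}$. If $p=q$, the value is zero. Otherwise it is at least $2^{-O(N)}$, by (5). So it suffices to evaluate the closed form with absolute error $2^{-b-O(N)}$, which takes polynomial time [16]. The weights are positive, so the total relative error is at most $(1+2^{-b-1})(1+2^{-b-2})-1\le2^{-b}$. ∎

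Taking $Z=X$ gives $h=1$. This settles a question from the conclusion of [1], which asks whether the JS divergence can be brought within reach.

**Corollary 1.** The joint JS divergence between two DMs can be computed to $b$ bits in time polynomial in $N$, $K$ and $b$.

The measure $\hat\nu$ depends on $d$ only through $C_0$. One run therefore serves all $(\alpha,\beta)$ in a bounded region, and JS as well.

## VII. Conditional Divergence

The conditional divergence is a sum of a regular function of four marginals, so no quotient of models is needed.

**Theorem 3.** The conditional divergence $D(P_{Y|Z}\|Q_{Y|Z})$ can be computed to $b$ bits, deterministically, in time $K^{O(1)}(N+b)^{O(h)}$.

*Proof.* Take $W=Y\cup Z$. Let $U_1,U_2$ be copies of $X\setminus W$, and let $U_3,U_4$ be copies of $X\setminus Z$. As in Theorem 2, we obtain a system with

$$f(y,z)=\big(P_W(y,z),\,Q_W(y,z),\,P_Z(z),\,Q_Z(z)\big).$$

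It has at most $K^5$ assignments per bag, and $m\le4h$. The divergence is $\sum_wF(f(w))$, where

$$F(p,q,p_0,q_0)=p_0\,d\Big(\frac p{p_0},\frac q{q_0}\Big)=(pq_0-qp_0)^2\cdot\frac{g(p/p_0,\,q/q_0)}{p_0\,q_0^2}.$$

The first factor is a nonnegative polynomial of degree 4. If $|a|,|a'|\le\frac15$, then $\big|\frac{1+a}{1+a'}-1\big|\le\frac12$. So on the polydisc of Definition 3, both arguments of $g$ stay within the range of Lemma 3. The modulus of $1/(p_0q_0^2)$ grows there by a factor of at most $(5/4)^3<2$. Hence $F$ is $2C_0$-regular, and Theorem 1 applies.

At each atom, $F$ is either zero, which we test exactly, or at least $2^{-O(N)}$. We evaluate it as in Theorem 2. ∎

For bounded treewidth and bounded domains, Theorems 2 and 3 give polynomial time for every $Y$ and $Z$. Theorem 1 also recovers (1) up to a polynomial: apply it to the tables constructed in [1], with all $U_i$ empty and $m\le4$.

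For well-conditioned models, the exponent of $N$ becomes an absolute constant.

**Corollary 2.** Suppose that all table entries are at least $\delta$ and that each variable occurs in at most $c$ tables of each model. Put $\lambda=2+c(\omega+1)\log_2(1/\delta)$. Then the running time in Theorems 2 and 3 is

$$(NK)^{O(1)}\big(\lambda\,(b+\log N)\big)^{O(h)}.$$

*Proof.* Two coordinates $(i,u)$ and $(i,u')$ of a message are sums of products that differ only in the tables meeting $S_t$. There are at most $c(\omega+1)$ such tables, so the ratio of the two coordinates is at most $2^\lambda$. Hence $\Gamma\le O(N)^4\,O(\lambda)^{4h}$ in Theorem 1. ∎

## VIII. Lower Bounds

We now ask whether the exponent $O(h)$ is needed. We reduce from constraint satisfaction. An instance $\mathcal I$ consists of constraints on pairs of variables, each given as a nonempty list of allowed pairs of values. It comes with a tree decomposition that is a path, whose bags have at most $\rho$ variables. Every variable occurs in some constraint. Belief propagation counts the solutions in time $|\mathcal I|^{O(\rho)}$.

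### A. Encoding Constraints as Marginals

**Definition 6 (Width).** A function $R$ on $\{0,1\}^\ell$ has *width* $s$ if it is given as

$$R(z)=u^\top M_1(z_1)\cdots M_\ell(z_\ell)\,v,$$

with nonnegative rational vectors $u,v$ and nonnegative rational $s\times s$ matrices $M_i(0),M_i(1)$. Equivalently, $R$ is computed with $s$ registers by applying a nonnegative linear map on reading each bit.

**Lemma 4.** Given positive functions $R_1,R_2$ of width $s$, one can construct in polynomial time two DMs on binary variables with $P_Z\propto R_1$ and $Q_Z\propto R_2$. The models share one graph and a tree decomposition with $\omega\le\lceil\log_2s\rceil+2$.

*Proof.* Let $k=\lceil\log_2s\rceil+1$, and index $2^k\ge2s$ registers by $\{0,1\}^k$. To apply $M_i(z_i)$, accumulate the result in $s$ spare registers, clear the old registers, and move the result back. This takes $O(s^2)$ steps, each a nonnegative linear map on two registers. Surround each step by at most $2k$ swaps between registers whose indices differ in one bit. We may then assume that every step acts on two registers whose indices differ in one bit. This schedule depends only on $s$ and $\ell$.

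Expand the product of the step matrices as a sum over sequences of indices. In a nonzero term, each step can change only one prescribed bit of the index. Introduce $k$ hidden bits for the initial index and one new hidden bit for each step. A step contributes a table on $k+2$ variables: the current index, the new bit, and the input bit being read. The vectors $u,v$ are absorbed into the first and last tables.

Each variable occurs in consecutive tables. Their scopes therefore form a path decomposition with $\omega\le k+1$, and making each scope a clique gives a chordal graph. Belief propagation converts the normalized product into conditional probability tables. Rows for conditions of probability zero are filled arbitrarily. ∎

**Lemma 5.** From $\mathcal I$ one can construct in polynomial time integer affine forms $E_1,\dots,E_L$ in bits $z_1,\dots,z_\ell$, and an integer $\kappa\le|\mathcal I|^{O(1)}$, such that:

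1. The common zeros of the forms in $\{0,1\}^\ell$ correspond bijectively to the solutions of $\mathcal I$, and $z=0$ is not a common zero.
2. $|E_l(z)|\le\kappa$ for all $l$ and $z$.
3. For every integer $\Theta\ge2$, the functions $\sum_{l,\pm}(\kappa\pm E_l)^2$ and $\sum_{l,\pm}\Theta^{\pm E_l}$ have width $4\rho+4$. The representations are computable in time polynomial in $|\mathcal I|$ and $\log\Theta$. Positive scaling and adding a nonnegative constant do not increase the width.

*Proof.* Number the values by positive integers at most $|\mathcal I|$. Assign each constraint to a bag containing its two variables, and order the constraints along the path. For each constraint $c$ and allowed pair $a$, take a bit $z_{c,a}$, and order the bits by $c$. Use the following forms:

- For each $c$, the form $\sum_az_{c,a}-1$.
- For each variable $v$ and each two consecutive constraints $c<c'$ among those containing $v$, the form $\sum_aa(v)z_{c,a}-\sum_aa(v)z_{c',a}$.

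A common zero selects one pair per constraint, consistently across constraints. This proves 1. For 2, let $\kappa$ be the largest sum of the absolute values of a form's coefficients, including its constant term.

Call a form *active* from the first bit it involves to the last. At a bit of constraint $c$, one form of the first kind is active. An active form of the second kind belongs to a variable in the bag of $c$, and each variable has at most two. So at most $2\rho+1$ forms are active at once.

Write $\pm E_l=a_0+\sum_ia_iz_i$. Put $e_i(z_i)=a_iz_i+|a_i|$ on the active range, and add $\kappa+a_0-\sum_{i\ge1}|a_i|\ge0$ to the first $e_i$. Then $\kappa\pm E_l=\sum_ie_i(z_i)$, with every $e_i\ge0$.

Use one register holding 1, one accumulator, and one register $y$ for each active signed form. For the first function, $y$ holds the partial sum. On reading $z_i$, add $2e_iy+e_i^2$ to the accumulator and then add $e_i$ to $y$. For the second function, start $y$ at $\Theta^{-\kappa}$, multiply it by $\Theta^{e_i}$ at each bit, and add it to the accumulator at the end of the range. In both cases, clear $y$ when its range ends. All these updates are nonnegative linear maps, and the register holding 1 supplies any added constant. ∎

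### B. Complexity across the $\alpha\beta$-Family

Call a divergence problem *$\rho$-reachable* from a constraint problem if the latter can be solved in polynomial time with one query to the former. The query must use two DMs on binary variables, with a common graph and $\omega\le\log_2\rho+O(1)$. Thus $h\le K=O(\rho)$ in the query.

**Theorem 4.** If $\alpha$ and $\beta$ are positive integers, the marginal $\alpha\beta$-divergence can be computed exactly in time $(NK)^{O(1)}$. In each of the following cases, computing the divergence to $b$ bits is $\rho$-reachable from counting the solutions of $\mathcal I$, with $b\le|\mathcal I|^{O(1)}$:

- the marginal $\alpha\beta$-divergence, for every other rational pair $(\alpha,\beta)$;
- the conditional $\alpha\beta$-divergence, for every rational pair;
- the marginal and conditional JS divergences.

*Proof.* See Appendix A. ∎

**Theorem 5.** Suppose $\alpha+\beta<2$ or $d=d_{JS}$. Then approximating the marginal divergence within any fixed factor is $\rho$-reachable from deciding whether $\mathcal I$ has a solution.

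*Proof.* See Appendix B. ∎

Theorem 5 covers every divergence named in Section III. It contrasts with total variation, for which [9] achieves polynomial dependence on the width.

For a quantitative bound we use the Satisfiability Hypothesis (SH) of Stearns and Hunt [17]. It is equivalent to the statement that, for every $\varepsilon>0$, 3SAT with $s$ variables and clauses in total has no $2^{O(s^{1-\varepsilon})}$-time algorithm [18, Lemma 2.1]. Unlike the Exponential Time Hypothesis, it has not been refuted [18].

**Corollary 3.** The hard problems of Theorem 4 are #P-hard, and those of Theorem 5 are NP-hard, already for $\omega=O(\log n)$. For each of them, with $b=1$ in the case of Theorem 5, and for binary variables:

1. Under SH, no algorithm runs in time $(N+b)^{O(2^{(1-\varepsilon)\omega})}$ for any $\varepsilon>0$.
2. An algorithm with running time $\varphi(\omega)(N+b)^{o(2^\omega)}$, for any function $\varphi$, would decide constraint satisfaction in time $\varphi'(\rho)|\mathcal I|^{o(\rho)}$ for some $\varphi'$. This includes finding cliques of size $\rho$.

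*Proof.* Given a 3CNF formula, take one constraint variable for each Boolean variable that occurs in it and one for each clause. The latter ranges over the satisfying assignments of that clause. Impose consistency on each incidence, and use a single bag. This preserves the number of solutions, with $\rho\le s$ and $|\mathcal I|=s^{O(1)}$. The hardness claims follow.

An algorithm as in 1 would decide the formula in time $2^{O(s^{1-\varepsilon}\log s)}$, contradicting SH. Statement 2 follows from $2^\omega=O(\rho)$. ∎

The constructed tables may contain zeros, but this is not essential. Mix every row with the uniform row, giving the latter weight $2^{-T}$. Each marginal probability is at least $2^{-N}$ and moves by at most $N2^{-T}$. For $T\ge3N$, the divergence therefore moves by at most $2^{O(N)-T}$. A polynomial $T$ puts this below the tolerances in both appendices, so the results also hold for strictly positive tables.

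### C. Length of the Exact Value

**Proposition 1.** There are pairs of DMs on binary variables, with $\omega\le3$ and input length $\ell^{O(1)}$, whose marginal $(2,-1)$-divergence is a rational number with a reduced denominator of $\Omega(2^\ell)$ bits.

*Proof.* Let $P_Z$ be uniform on $\{0,1\}^\ell$, and let $Q_Z(z)\propto2^\ell+\sum_i2^{i-1}z_i$. Both have width 2, so Lemma 4 applies. Since $d^{(2,-1)}(p,q)=(p-q)^2/(2q)$,

$$2D+1=\frac S{4^\ell}\sum_{j=2^\ell}^{2^{\ell+1}-1}\frac1j,\qquad S=\sum_{j=2^\ell}^{2^{\ell+1}-1}j<2^{2\ell+1}.$$

Each prime between $2^\ell$ and $2^{\ell+1}$ divides exactly one $j$ in this range, so it divides the reduced denominator of the harmonic sum. At most two of these primes divide $S$. By the prime number theorem there are $\Omega(2^\ell/\ell)$ of them, and each has more than $\ell$ bits. ∎

## IX. Conclusion

We showed that bounded treewidth of the union of the original graphs, together with bounded domains, suffices to compute every marginal and conditional $\alpha\beta$-divergence in time polynomial in the input length and the number of output bits. The same algorithm handles the Jensen-Shannon divergence. Under SH, the degree of the polynomial is optimal up to a factor $2^{o(\omega)}$, apart from marginal divergences with positive integer parameters.

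These results concern worst-case complexity. We have not optimized the constants in the exponent or implemented the algorithm, and the method of [1] will be faster when its merged cliques are small. We also leave open the complexity of constant-factor approximation when $\alpha+\beta\ge2$ and $h$ is unbounded.

## Appendix A: Proof for Theorem 4

**Positive integer parameters.** The marginal divergence is a rational combination of three sums $\sum_zP_Z(z)^aQ_Z(z)^{a'}$, with nonnegative integers $a+a'=\alpha+\beta$. Use $a$ copies of $X\setminus Z$ for $P$ and $a'$ copies for $Q$. Each sum is then an ordinary sum-product with at most $K^{\alpha+\beta}$ assignments per bag, and belief propagation computes it exactly. This is the standard treatment of integer powers; compare [3].

For the hard cases, we recover power sums from one value of the divergence and then solve a Vandermonde system, following Valiant's interpolation method [19].

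**Step 1: The models.** With the forms of Lemma 5, put $R=\sum_lE_l^2$ and $V=L\kappa^2$. Then $R$ takes values in $\{0,\dots,V\}$, and we want the number $n_0$ of its zeros.

Let $\bar R$ be the mean of $R$ on $\{0,1\}^\ell$. Since $R$ is an integer quadratic, $\bar R$ is easily computed and is a multiple of $\frac14$. It is positive because $R(0)>0$. Put $\tilde R=4(R-\bar R)$. This function is integer-valued, has mean zero, and satisfies $|\tilde R|\le4V$.

For $0<t\le1/(8V)$,

$$1+t\tilde R=(1-4t\bar R-4tV)+2t\sum_{l,\pm}(\kappa\pm E_l)^2 .$$

The constant term is nonnegative. So $1+t\tilde R$ is a positive function of width $4\rho+4$.

In each case below, Lemma 4 gives a query whose value is a known positive multiple of

$$\Psi(t)=\sum_z\psi\big(t\tilde R(z)\big),$$

where $\psi(u)=\sum_ja_ju^j$ is holomorphic for $|u|<1$. The $a_j$ are rational and computable in time polynomial in $j$. We check in each case that there is a constant $j_0\ge1$ with

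$$a_j\ne0\quad\text{for all }j\ge j_0.\tag{6}$$

*Marginal $\alpha\beta$-divergence.* Take $P_Z=2^{-\ell}(1+t\tilde R)$ and $Q_Z=2^{-\ell}$. By homogeneity, $D=2^{-\ell(\alpha+\beta)}\Psi(t)$ with $\psi(u)=d^{(\alpha,\beta)}(1+u,1)$. By (4), $a_0=0$ and

$$(j+1)a_{j+1}=\begin{cases}\dfrac1\beta\left[\dbinom{\alpha+\beta-1}j-\dbinom{\alpha-1}j\right],&\beta\ne0,\\[2ex] \dfrac{\partial}{\partial y}\dbinom yj\Big|_{y=\alpha-1},&\beta=0.\end{cases}$$

If $y$ is a nonnegative integer, then $\binom yj=0$ for $j>y$. Otherwise $|\binom yj|$ is asymptotic to a positive constant times $j^{-y-1}$. So for $\beta\ne0$, (6) holds unless $\alpha$ and $\alpha+\beta$ are both positive integers.

For $\beta=0$, (6) always holds. If $y$ is a nonnegative integer, it is a simple root of the polynomial $\binom{\cdot}j$ for all $j>y$. Otherwise the derivative equals $\binom yj\sum_{i=0}^{j-1}(y-i)^{-1}$, and this sum tends to $-\infty$.

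The only hard case left has $\alpha$ a positive integer and $\beta$ a negative integer. Here we exchange $P$ and $Q$ and use $d^{(\alpha,\beta)}(p,q)=d^{(\beta,\alpha)}(q,p)$. The new first parameter is negative and the new second parameter is nonzero, so (6) holds.

*Marginal JS divergence.* The same models give $D=2^{-\ell}\Psi(t)$ with $\psi(u)=d_{JS}(1+u,1)$. We have $a_0=a_1=0$ and $\psi''(u)=\frac12\big(\frac1{1+u}-\frac1{2+u}\big)$. Every Taylor coefficient of $\psi''$ is nonzero, so (6) holds.

*Conditional divergences.* In the cases above, the marginal divergence equals the conditional divergence given an extra independent uniform bit. It remains to treat positive integers $\alpha,\beta$.

Let $Y$ be one extra bit, let $P_W$ be uniform, and let

$$Q_W(z,y)=2^{-\ell-1}\big(1+y\,t\tilde R(z)\big).$$

This function has width $O(\rho)$, since the last bit selects between the constant register and the computed value. Then $D=2^{-\ell}\Psi(t)$ with

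$$\psi(u)=d\Big(\frac12,\frac1{2+u}\Big)+d\Big(\frac12,\,1-\frac1{2+u}\Big).$$

Here $d$ is a polynomial, so $\psi$ is a polynomial in $1/(2+u)$. It is not constant, because $\psi(0)=0<\psi(\frac12)$. For $j\ge1$, the coefficient $a_j$ is therefore $(-2)^{-j}$ times a fixed nonzero polynomial in $j$. This gives (6).

**Step 2: Recovering the power sums.** Put $M_j=\sum_z\tilde R(z)^j\in\mathbb Z$, so that $\Psi(t)=\sum_ja_jM_jt^j$. Cauchy's inequality at radius $\frac12$ gives a constant $c$ with

$$|a_jM_j|\le c\,2^\ell(8V)^j .$$

Let $J=j_0+V$, and let $\Delta$ be a common denominator of $a_0,\dots,a_J$ of polynomial length. Choose $t$ to be a negative power of two, of polynomial length, such that

$$8Vt\le\tfrac12,\qquad 2c\,2^\ell(8V)^{J+1}\,t\le\frac1{4\Delta}.$$

Then $|\Psi(t)|\le2c\,2^\ell$, and for every $j\le J$,

$$\Big|\sum_{i>j}a_iM_it^i\Big|\le2c\,2^\ell(8Vt)^{j+1}\le\frac{t^j}{4\Delta}.$$

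One query with polynomial $b$ gives $\Psi(t)$ to absolute error $t^J/(8\Delta)$. For $j=0,1,\dots,J$ in turn, subtract the terms already known, divide by $t^j$, and round to the nearest multiple of $1/\Delta$. The error before rounding is at most $3/(8\Delta)$, so this returns $a_jM_j$ exactly. By (6), we obtain $M_j$ for $j_0\le j\le J$.

**Step 3: Counting.** Let $n_i$ be the number of $z$ with $R(z)=i$. Then

$$M_j=\sum_{i=0}^Vn_i\,\big(4(i-\bar R)\big)^j,\qquad j_0\le j\le j_0+V .$$

The nodes $4(i-\bar R)$ are distinct. Discard the zero node if there is one; it does not belong to $i=0$, because $\bar R>0$. The remaining Vandermonde system has full column rank and determines $n_0$. ∎

## Appendix B: Proof for Theorem 5

Put $\gamma=2-\alpha-\beta>0$, or $\gamma=1$ for JS. By (5), there is a constant $c\ge1$ such that

$$c^{-1}(p-q)^2q^{-\gamma}\le d(p,q)\le c\,(p-q)^2q^{-\gamma}\quad\text{whenever }|p-q|\le q/2.\tag{7}$$

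Take the forms of Lemma 5 and an integer $\Theta\ge2^{\ell+2}L$. Put $R=\sum_{l,\pm}\Theta^{\pm E_l}$. At a common zero of the forms, $R=2L$. At every other point, $R\ge\Theta$.

The sum $S=\sum_zR(z)$ can be computed by matrix multiplication. It satisfies $S\ge\Theta$, because $z=0$ is not a common zero. Define

$$Q_Z=\frac RS,\qquad P_Z=\Big(1-\frac1S\Big)Q_Z+\frac{2^{-\ell}}S .$$

Both have width $4\rho+4$, so Lemma 4 gives a query of the required form. Since $Q_Z\ge2/S$,

$$|P_Z-Q_Z|=\frac{|2^{-\ell}-Q_Z|}S\le\frac1S\le\frac{Q_Z}2 .$$

Thus (7) applies at every point.

If $\mathcal I$ has no solution, then $Q_Z\ge\Theta/S$ everywhere, and

$$D\le c\,2^\ell\,S^{-2}\,(S/\Theta)^\gamma .$$

If $\mathcal I$ has a solution, the corresponding point has $Q_Z=2L/S\le2^{-\ell-1}$. Its term alone gives

$$D\ge c^{-1}\,2^{-2\ell-2}\,S^{-2}\,\big(S/(2L)\big)^\gamma .$$

The second bound divided by the first is $c^{-2}2^{-3\ell-2}(\Theta/(2L))^\gamma$. A choice of $\Theta$ with $O(\ell+\log L)$ bits makes this larger than any prescribed constant. Both bounds are computable to high precision, so a fixed-factor approximation of $D$ separates the two cases. ∎
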